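# The Complexity of Certifying Stable Clusterings with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khodamoradi, Mansouri and Zilles extended perturbation stability for discrete $k$-Means and $k$-Median to instances with several optimal sets of centres. They showed that, for every constant $\alpha>1$, local search still solves $\alpha$-stable instances in doubling metrics in polynomial time. We ask whether its answer can be checked without trusting the stability promise.

If the optimum is unique, it can. If ties are allowed, certifying exact optimality is $\mathsf{coNP}$-hard for every fixed $\alpha\in(1,3)$, for both objectives, in metrics whose doubling dimension is an absolute constant. For $k$-Means the same holds in $\mathbb R^3$ with $\alpha=3/2$. In both settings it is also $\mathsf{coNP}$-hard to distinguish $\alpha$-stable instances from instances that are not even $(1+2^{-n})$-stable. In the doubling setting we further prove, unconditionally, that sum-of-squares proofs of optimality need degree $\Omega(\sqrt k)$.

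## 1 Introduction

Clustering objectives are hard to optimize in the worst case, and stability is a standard way to single out the inputs on which they should be easy. Following Bilu and Linial [BL12] and Awasthi, Blum and Sheffet [ABS12], an instance is $\alpha$-stable if its optimum survives when distances are stretched by factors of at most $\alpha$. A user seldom knows whether her data has this property. She would therefore prefer a *robust* algorithm, which on every input either returns an optimum or correctly reports that the input is not stable. Such algorithms are known for sufficiently stable instances of Max Cut and Multiway Cut [MMV14] and of $k$-Center [CG18], because suitable convex relaxations are exact on those instances.

For $k$-Means and $k$-Median, Friggstad, Khodamoradi and Salavatipour [FKS19] proved that multi-swap local search solves $(1+\varepsilon)$-stable instances in doubling metrics in polynomial time. Their definition requires a unique optimum. Khodamoradi, Mansouri and Zilles [KMZ25] require only that every optimum of a perturbed instance be optimal for the original one, and they show that the algorithm still succeeds.

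The known lower bounds concern finding an optimum, so they apply outside this regime. Those of [FKS19] need unbounded dimension. Those of [KMZ25] for $\alpha$-stable instances need $\alpha=1+O(n^{-12})$ in $\mathbb R^4$ with penalties, or $\alpha=1+O(n^{-16})$ in $\mathbb R^6$ without them. The recent bounds of [CKSS26] concern approximation and assume no stability. We know of no earlier obstacle to robust algorithms in bounded dimension at constant $\alpha$.

### 1.1 Our Contribution

We show that the two definitions, equally easy for search, are very different for certification. As a baseline, we observe that the analysis of [FKS19] yields a test when the optimum is unique.

**Theorem 1 (Certifying a Unique Optimum).** *Fix $\alpha>1$ and $d$. There are $\alpha'>1$ and a polynomial-time algorithm for $k$-Means and $k$-Median in doubling dimension $d$ that either rejects or outputs a solution. It never rejects an $\alpha$-stable instance with a unique optimum. Any solution it outputs is the unique optimum, and the instance is then $\alpha'$-stable.*

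Our main results say that the algorithm of [KMZ25] cannot be strengthened in this way. Call a problem **hard to certify at $\alpha$** if a polynomial-time reduction maps each 3-CNF formula $\varphi$ to an instance $\mathcal I$ with $n$ data points, together with a solution $S_0$, such that:

- if $\varphi$ is unsatisfiable, then $\mathcal I$ is $\alpha$-stable and $S_0$ is optimal;
- if $\varphi$ is satisfiable, then $S_0$ is not optimal and $\mathcal I$ is not $(1+2^{-n})$-stable.

**Theorem 2 (Hardness in Doubling Metrics).** *There is an absolute constant $d_0$ such that, for every fixed $\alpha\in(1,3)$, both $k$-Means and $k$-Median in doubling dimension $d_0$ are hard to certify at $\alpha$.*

**Theorem 3 (Hardness in Three Dimensions).** *Discrete Euclidean $k$-Means in $\mathbb R^3$ is hard to certify at $3/2$.*

**Corollary 4.** *In the settings of Theorems 2 and 3, the following hold.*

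1. *Unless $\mathsf P=\mathsf{NP}$, there is no robust polynomial-time algorithm, and no polynomial-time computable lower bound on the optimum is tight on all $\alpha$-stable instances.*
2. *Unless $\mathsf{NP}=\mathsf{coNP}$, no sound polynomial-time verifier has polynomial-size certificates of optimality for all $\alpha$-stable instances.*
3. *Distinguishing $\alpha$-stable instances from instances that are not $(1+2^{-n})$-stable is $\mathsf{coNP}$-hard.*

Indeed, either algorithm in item 1 decides $\varphi$: a report of instability means that $\varphi$ is satisfiable, and any other output can be compared with the cost of $S_0$. Likewise, a certificate that this cost is optimal proves $\varphi$ unsatisfiable.

For the sum-of-squares hierarchy, no complexity assumption is needed.

**Theorem 5 (Sum-of-Squares Lower Bound).** *For every fixed $\alpha\in(1,3)$ and both objectives, there are $\alpha$-stable instances of doubling dimension at most $d_0$, with $k$ arbitrarily large, on which every sum-of-squares proof of the optimal value from the standard integer program has degree $\Omega(\sqrt k)$.*

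These results concern exact optimality and stability of the set of centres. Theorems 2 and 3 carry over to the penalty versions by making all penalties very large.

The closest precedent is due to Raghavan and Spinrad [RS03]. They showed that maximum independent set in well-covered graphs is easy under the promise but $\mathsf{NP}$-hard to solve robustly. We also use two familiar devices: the $1:3$ distance gap from covering reductions, and data points placed at the centres of empty spheres, as in [CMRR18] and [KMZ25]. The new ingredients are a switch that only a nearby closed centre can unlock, and a family of distant points whose total cost is exactly constant unless every switch is thrown.

## 2 Preliminaries

An instance $\mathcal I=(X,C,\delta)$ consists of data points $X$, candidate centres $C$ and a metric $\delta$, together with an integer $k$. Let $z=1$ for $k$-Median and $z=2$ for $k$-Means. For $T\subseteq C$, write $c_j(T)=\delta(j,T)^z$, with $c_j(\emptyset)=\infty$, and $\operatorname{cost}(T)=\sum_{j\in X}c_j(T)$. A solution is a set of $k$ candidates. Its members are *open* and the other candidates are *closed*. The values $\delta(j,i)^z$ are rational numbers given in binary. A metric has doubling dimension at most $d$ if every ball is covered by $2^d$ balls of half the radius.

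Data points and candidates are distinct objects, although several may share a location, as in the reductions of [KMZ25]. All our multiplicities are polynomial.

An *$\alpha$-perturbation* is any function $\delta'$ on $X\times C$ with $\delta\le\delta'\le\alpha\delta$. It need not be a metric, and it may treat copies of a point differently. Following [KMZ25], $\mathcal I$ is **$\alpha$-stable** if every optimum of every $\alpha$-perturbation is an optimum of $\mathcal I$.

Given $\delta'$ and a solution $T$, each data point *uses* one fixed $\delta'$-nearest centre of $T$. We repeatedly apply two facts:

- A point $j$ uses a centre at original distance at most $\alpha\,\delta(j,T)$.
- Changing $T$ cannot increase the perturbed cost of a point if the centre it uses stays open.

## 3 A Robust Algorithm for Instances with a Unique Optimum

We build on the partition theorem of [FKS19]. For solutions $S$ and $O$, let $\overline X$ be the set of points whose nearest centre in $S$ lies outside $O$ and whose nearest centre in $O$ lies outside $S$. Ties are broken by a fixed order.

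**Theorem 6 ([FKS19]; see also [KMZ25, Section 3]).** *For all $d$ and $\varepsilon>0$ there is a $\rho$ with the following property. For any solutions $S,O$ in doubling dimension $d$, the set $S\triangle O$ has a partition into parts $P$ with $|P\cap S|=|P\cap O|\le\rho$ such that*
$$\sum_P\sum_{j\in\overline X}\big(c_j(S\triangle P)-c_j(S)\big)\le\sum_{j\in\overline X}\big((1+\varepsilon)c_j(O)-(1-\varepsilon)c_j(S)\big).$$

Fix a solution $S$. For $\theta\ge1$ define
$$\phi_j^\theta(T)=\min\Big\{\big(c_j(T\cap S)-\theta c_j(S)\big)^+,\ c_j(T\setminus S)-\theta c_j(S)\Big\},\qquad \Phi^\theta(T)=\sum_j\phi^\theta_j(T).$$

The quantity $\phi_j^\theta(T)$ is the minimum, over $\theta^{1/z}$-perturbations, of the cost of $j$ in $T$ minus its cost in $S$. The lower bound follows by distinguishing whether the centre that $j$ uses in $T$ belongs to $S$. It is attained by leaving the distance to the relevant nearest centre unchanged and stretching all the others.

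Points are perturbed independently. Hence $\mathcal I$ is $\theta^{1/z}$-stable with unique optimum $S$ exactly when $\Phi^\theta(T)>0$ for all $T\ne S$. The next lemma, proved in Appendix A, shows that small swaps suffice, at a loss in $\theta$.

**Lemma 7.** *Let $0<\tau\le1$ and $\varepsilon=\tau^2/100$, and take $\rho$ from Theorem 6. If $\Phi^{1+\tau}(T)>0$ for every solution $T$ with $1\le|T\setminus S|\le\rho$, then $\Phi^{1+\varepsilon}(O)>0$ for every solution $O\ne S$.*

**Proof of Theorem 1.** Fix a rational $\tau\in(0,1]$ with $1+\tau\le\alpha^z$. Run the algorithm of [FKS19] for the polynomial time that it needs on $\alpha$-stable instances with a unique optimum, and let $S$ be its current solution. Output $S$ if the hypothesis of Lemma 7 holds, and reject otherwise. Both guarantees follow from the characterization above, with $\alpha'=(1+\varepsilon)^{1/z}$. ∎

## 4 Hardness of Certification in Doubling Metrics

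We build an instance with many *switches*. A switch is a pair of nearby candidates $a_g,b_g$, and it is *thrown* when $b_g$ is open instead of $a_g$. A data point called a *pin* pulls it towards $a_g$. Closing a certain nearby centre releases a *satellite*, which pulls equally hard towards $b_g$. *Guards* restrict which centres can be closed together, so that all switches can be thrown only if $\varphi$ is satisfiable. Finally, distant *observers* give a small reward for throwing them all.

Fix $\alpha\in(1,3)$. Choose $\varepsilon\le1/4$ with $1/\varepsilon$ an integer and $\alpha(3+4\varepsilon)<9$. Put $\mu=2$ if $z=1$, and $\mu=2+3/\varepsilon$ if $z=2$. In both cases,
$$\mu\big((3\varepsilon)^z-\varepsilon^z\big)=(3+4\varepsilon)^z-3^z\qquad\text{and}\qquad\mu\,4^z\ge9^z-1.\tag{1}$$

### 4.1 The Construction

**Tiles.** Let $\varphi$ have $N\ge2$ variables and $r$ clauses. Form a grid of $m=rN$ *main cells*, with a row for each clause and a column for each variable. Number these cells $1,\dots,m$ arbitrarily.

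A *tile* of a cell is a pair of bits $(v,t)$. Here $v$ is a value for the variable, and $t$ records whether an earlier variable satisfies the clause. The *output* of the tile is $1$ if $t=1$ or the value $v$ satisfies the clause, and $0$ otherwise. In the first column we keep only the tiles with $t=0$, and in the last only those with output $1$. Every cell retains between two and four tiles.

Two distinct tiles *conflict* in any of these cases:

- they belong to the same cell;
- they lie in vertically adjacent cells and differ in $v$;
- they lie in horizontally adjacent cells, and the left output differs from the right bit $t$.

Then $\varphi$ is satisfiable if and only if one can choose a tile in every cell with no conflicts.

**The metric.** Append $3r$ rows to the grid, giving $3m$ *spare cells*. Build a weighted graph from the following pieces.

- Each main cell $g$ has a path $a_g,f_g,b_g$ with edge lengths $\varepsilon,3\varepsilon$.
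- Each tile $u$ of $g$ has a path $b_g,p_u,s_u$ with edge lengths $3,1$.
- Each conflicting pair $u,u'$ has a path $s_u,x_{uu'},s_{u'}$ with edge lengths $2,2$.
- Each spare cell $w$ has a path $x_w,a_w,p_w,s_w$ with edge lengths $2,\ 3+4\varepsilon,\ 1$.
- The vertices $a$ of any two adjacent cells are joined by an edge of length $20$.

Let $\delta$ be the shortest-path metric, and let $R$ be the ceiling of the larger of $m$ and the diameter. Add observers $o_1,\dots,o_m$ with $\delta(o_i,o_l)=|i-l|$. For a graph vertex $y$, set
$$\delta(o_i,y)=\begin{cases}R&\text{if }y\in\{a_1,\dots,a_{i-1},b_i\},\\R+\xi&\text{otherwise,}\end{cases}$$
where $\xi\in(0,\varepsilon]$ is chosen below. This is a metric, because distinct graph vertices, and likewise distinct observers, are at a distance between $\xi$ and $2R$.

**The instance.** The candidates are the vertices named $a$, $b$ and $s$, and $k=|C|-2m$. The solution $S_0$ closes every $b_g$ and $m$ of the spare centres $s_w$. The data points are:

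- one copy of each observer;
- $W$ copies of each satellite $p$;
- $\mu W$ copies of each pin $f$;
- $M$ copies of each guard $x$.

To fix the multiplicities, put
$$\kappa=\min\{9^z-\alpha^z(3+4\varepsilon)^z,\ (3^z-\alpha^z)\varepsilon^z\}>0.$$
Choose $W$ with $W\kappa>m(6R)^z$. Then $W\kappa$ exceeds the total perturbed cost of the observers in any solution. Choose $M$ so that $M(6^z-(2\alpha)^z)$ exceeds $\alpha^z$ times the cost of all non-guards in $S_0$, computed with $\xi=\varepsilon$. Polynomial values of $W$ and $M$ suffice, and they determine $n$. Finally, choose $\xi$ with polynomially many bits so that
$$\gamma:=(R+\xi)^z-R^z<2^{-n}.$$

The following distances can be read off the graph.

- **(D1)** A guard is at distance $2$ from its neighbours and at least $6$ from every other candidate.
- **(D2)** For a tile $u$ of $g$, the satellite $p_u$ is at distances $1,\ 3,\ 3+4\varepsilon$ from $s_u,b_g,a_g$. It is at least $5$ from every other candidate, with equality for the other tile centres of $g$. It is at least $9$ from every $b_{g'}$ with $g'\ne g$.
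- **(D3)** The pin $f_g$ is at distances $\varepsilon,3\varepsilon$ from $a_g,b_g$. It is at least $4+3\varepsilon$ from every other candidate, with equality for the tile centres of $g$.
- **(D4)** A spare cell is at distance at least $20$ from the rest of the graph.

**Lemma 8.** *The doubling dimension is bounded by an absolute constant $d_0$.*

**Proof.** Assign each guard to the cell of one of its neighbours. Every cell then has fewer than $100$ vertices, all within distance $10$ of its vertex $a$. An edge between different cells joins adjacent cells and has length at least $2$. So vertices $y,y'$ in cells $g,g'$ satisfy
$$\|g-g'\|_1\le\delta(y,y')\le20\|g-g'\|_1+20.$$
A ball of radius $t\le80$ therefore has $O(1)$ vertices. For $t>80$, the cells that the ball meets split into $O(1)$ blocks of $\ell_1$-diameter at most $t/80$, and each block has $\delta$-diameter at most $t/2$.

The observers form a subset of a line. A ball of radius $t$ in the whole space meets the graph and this line in sets of diameter at most $2t$, and each such set is covered by $O(1)$ balls of radius $t/2$. ∎

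### 4.2 Stability of the Instance

A closed candidate $s_u$ or $s_w$ is a *hole*. Call a solution **valid** if:

1. every guard has an open neighbour;
2. every switch has exactly one open centre;
3. every thrown switch has a hole in its cell.

A valid solution has exactly $m$ holes, and at most one in each cell. The solution $S_0$ is valid.

**Lemma 9.** *Every optimum $T$ of every $\alpha$-perturbation is valid.*

**Proof.** *Every guard has an open neighbour.* Suppose not, and replace $T$ by $S_0$, which contains all neighbours of guards. A guard that used a neighbour loses nothing. By (D1), any other guard saves at least $6^z-(2\alpha)^z$, and at least $M$ copies do so. By the choice of $M$, this exceeds the entire new cost of the non-guards, contradicting optimality.

Thus every $a_w$ is open and every main cell has at most one hole. In each remaining step we exhibit a swap that saves at least $W\kappa$ on the non-observers, which again contradicts optimality.

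*Every switch has an open centre.* Every main cell has an open tile centre, so every non-observer has an open centre within distance $5$. It therefore uses a centre within distance $15$. Only $2m$ candidates are closed, so some spare centre $s_w$ is open. By (D1) and (D4), the only non-observers that use $s_w$ are copies of $p_w$.

Suppose $a_g$ and $b_g$ are both closed. Close $s_w$ and open $a_g$. Each copy of $f_g$ saves at least $(4+3\varepsilon)^z-(\alpha\varepsilon)^z\ge4^z$. Each copy of $p_w$ loses at most $\alpha^z(3+4\varepsilon)^z-1$. By (1), the net saving is at least $W\kappa$.

We can now identify which points may use $b_g$:

- A guard uses a neighbour, since $2\alpha<6$.
- A pin uses its own switch.
- A satellite whose centre $s$ is open uses that centre, since $\alpha<3$.
- Any other satellite uses a centre within distance $\alpha(3+4\varepsilon)<9$.

So, apart from observers, $b_g$ can be used only by copies of $f_g$ and of the satellite of the hole in $g$, if there is one.

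*No switch has two open centres.* Suppose $a_g$ and $b_g$ are both open. Then $f_g$ uses $a_g$. Fewer than $m$ switch centres are closed, so a hole exists. Close $b_g$ and open the hole of $g$, or any hole if $g$ has none. The satellites of that hole save at least $W(3^z-\alpha^z)\ge W\kappa$, and no other non-observer loses.

*Every thrown switch has a hole in its cell.* Otherwise replace $b_g$ by $a_g$. The pins save at least $\mu W(3^z-\alpha^z)\varepsilon^z\ge W\kappa$, and no other non-observer loses. ∎

**Lemma 10.** *A valid solution costs $\operatorname{cost}(S_0)-\gamma$ if all its switches are thrown, and $\operatorname{cost}(S_0)$ otherwise.*

**Proof.** Every guard pays $2^z$. If no switch is thrown, every pin pays $\varepsilon^z$, the satellites of the $m$ holes pay $(3+4\varepsilon)^z$, and all other satellites pay $1$. Throwing a switch raises the cost of its pins and lowers that of the satellites of its unique hole. By (1), these changes cancel. So the non-observers have the same total cost in all valid solutions.

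Observer $o_i$ pays $R^z+\gamma$ if $a_1,\dots,a_{i-1},b_i$ are all closed, and $R^z$ otherwise. The first case occurs exactly when $i$ is the first switch that is not thrown. Hence exactly one observer pays the extra $\gamma$, unless all switches are thrown. ∎

**Proof of Theorem 2.** Suppose a valid solution throws every switch. Its holes then select one tile per main cell with no conflicts. Conversely, closing such a selection of tiles and throwing every switch gives a valid solution.

If $\varphi$ is unsatisfiable, all valid solutions therefore have the same cost. Lemma 9 applied to $\delta'=\delta$ shows that this cost is optimal. Applied to arbitrary $\delta'$, it shows that $\mathcal I$ is $\alpha$-stable.

If $\varphi$ is satisfiable, the optima are exactly the valid solutions that throw every switch, and they beat $S_0$ by $\gamma$. Stretch all distances to the centres $b_g$ by the factor $1+2^{-n}$. The cost of $S_0$ is unchanged. In every former optimum the pins paid at least $W\kappa>1$ in total, so its cost rises by more than $2^{-n}>\gamma$. No former optimum remains optimal, and $\mathcal I$ is not $(1+2^{-n})$-stable. ∎

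### 4.3 A Sum-of-Squares Lower Bound

The standard integer program minimizes $\sum_{j,i}\delta(j,i)^z\,\mathsf x_{ji}$ over Boolean variables subject to
$$\sum_i\mathsf y_i=k,\qquad\sum_i\mathsf x_{ji}=1,\qquad\mathsf x_{ji}(1-\mathsf y_i)=0.$$
A degree-$t$ proof of a lower bound $B$ writes the objective minus $B$ as a sum of squares plus polynomial multiples of the constraints, including the Boolean ones. All terms have degree at most $t$.

**Proof of Theorem 5.** There are unsatisfiable 3-CNF formulas with $N$ variables and $\Theta(N)$ clauses whose sum-of-squares refutations need degree $\Omega(N)$ [Gri01, Sch08]. Our reduction maps such a formula to an $\alpha$-stable instance with $k=\Theta(N^2)$ and optimal value $\operatorname{cost}(S_0)$.

A truth assignment induces a pair $(v,t)$ in every main cell. Let $H_u$ be the multilinear polynomial indicating that tile $u$ is induced. It depends on at most four variables. On the Boolean cube, $H_uH_{u'}=0$ for conflicting tiles, and $\sum_uH_u=m-U$, where $U$ counts the falsified clauses.

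Substitute $\mathsf y_{s_u}=1-H_u$ for tiles, $\mathsf y_{a_g}=0$ for main cells, and $\mathsf y_i=1$ for all other candidates. Substitute for the assignment variables as follows.

- Assign $p_u$ to $s_u$ and $b_g$ with values $1-H_u$ and $H_u$.
- Assign $x_{uu'}$ to $s_u$ and $s_{u'}$ with values $1-H_u$ and $H_u$.
- Assign $f_g$ and $o_g$ to $b_g$, assign $p_w$ to $s_w$, and assign $x_w$ to $a_w$.

All constraints then hold on the cube, except that $\sum_i\mathsf y_i-k$ becomes $U$. The objective becomes
$$\operatorname{cost}(S_0)-\gamma-W(3^z-1)\,U.$$
The polynomial $U$ is the sum of the clause axioms. A degree-$t$ proof of the bound $\operatorname{cost}(S_0)$ therefore expresses $-\gamma$ as a sum of squares modulo the clause and Boolean axioms, in degree $O(t)$. This refutes the formula, so $t=\Omega(N)=\Omega(\sqrt k)$. ∎

## 5 Hardness of Certification for $k$-Means in Three Dimensions

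In Euclidean space the observers' distances cannot be prescribed freely, yet their costs must still cancel exactly. We achieve this by placing the switches on or very near one large sphere. We also replace the guards by a budget on the number of holes.

We reduce from the following problem. The lemma is proved in Appendix B.

**Lemma 11.** *Vertex Cover is $\mathsf{NP}$-hard on subgraphs $G=(V,E)$ of the unit triangular lattice that lie in a disc of polynomial radius, have all degrees between $1$ and $3$, and have no vertex that forms a unit equilateral triangle with an edge.*

Let $h\le|V|$ be the desired size of the cover, and let $m=|E|$. Place $G$ in the horizontal plane, within distance $L$ of the origin, where $L\ge|V|$ is an integer. For an edge $e=uv$, define its *apex*
$$q_e=\tfrac12(u+v)+\big(0,0,\tfrac{\sqrt3}2\big).$$
Thus $u,v,q_e$ form a vertical unit equilateral triangle.

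Call the vertices and apexes *sites*. Distinct sites are at least $1/2$ apart, and at least $1$ apart if one of them is a vertex. By the last condition in Lemma 11, a vertex $w\notin e$ has squared distance at least $7/4$ from the midpoint of $e$. Hence
$$\|w-q_e\|^2\ge5/2\qquad\text{for }w\notin e.\tag{2}$$

For a sufficiently large absolute integer $K$, set
$$\eta=10^{-3},\quad M=200|V|,\quad D=\frac1{KML},\quad R=\frac{10L^2}{D^2},\quad W=\frac{100mR^2}{D^2}.$$

### 5.1 The Construction

The next two lemmas supply the points. Their proofs are in Appendix C.

**Lemma 12 (Observers).** *Given a rational $\gamma_0\in(0,1)$, one can compute rational candidates $s_u,a_e,b_e$ and $m$ rational observers, in time polynomial in $L$ and the bit length of $\gamma_0$, with the following properties.*

1. *The candidates $s_u,a_e,b_e$ lie within $D^2$ of $u,\ q_e,\ q_e+Dn_e$, where $n_e$ is a horizontal unit normal of $e$.*
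2. *Every observer is within $2R$ of every candidate.*
3. *There are numbers $F$ and $\gamma\in(0,\gamma_0)$ such that, for every set of candidates containing exactly one of $a_e,b_e$ for each $e$, the observers pay $F-\gamma$ in total if it contains every $b_e$, and $F$ otherwise.*

Put $\pi_e=M\|a_e-b_e\|^2$, so that $D^2\le\pi_e\le0.01$.

**Lemma 13 (Satellites).** *For every edge $e=uv$ and every sign $\sigma\in\{-1,0,1\}$, one can compute a rational point $p$ within $2\eta$ of $u$ such that*
$$\|p-a_e\|^2=\|p-s_v\|^2=\|p-s_u\|^2+1-3\eta,\qquad\|p-b_e\|^2=\|p-a_e\|^2+\sigma\pi_e.$$
*Every candidate other than $s_u,s_v,a_e,b_e$ is farther from $p$ than these four.*

We call $p$ a satellite of $u$ for $e$ with sign $\sigma$. For each edge, give both endpoints a satellite of sign $-1$, and give one endpoint a satellite of sign $+1$. Then add satellites of sign $0$, for any incident edge, until every vertex has exactly six.

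The data points are the observers, $W$ copies of each satellite, and $MW$ pins located at each $a_e$. Their number $n$ does not depend on $\gamma_0$, so we may take $\gamma_0=2^{-n}$.

Let $k=m+|V|-h$. The solution $S_0$ closes every $b_e$ and any $h$ of the centres $s_u$. As before, $a_e,b_e$ form a switch, and a closed $s_u$ is a hole. A solution is **valid** if every switch has exactly one open centre and every thrown switch has a hole at an endpoint.

### 5.2 Stability of the Instance

**Lemma 14.** *Every optimum $T$ of every $\frac32$-perturbation is valid.*

**Proof.** The observers' total perturbed cost is always at most $9mR^2=0.09WD^2$. By (2), the squared distance from a satellite of $u$ is:

- at most $10^{-4}$ to $s_u$;
- at least $0.99$ to every other candidate;
- at most $1.01$ to both centres of each incident switch;
- at least $2.45$ to the centres of all other switches.

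*Every switch has an open centre.* Otherwise its pins pay at least $MW/9>22W|V|$. The perturbed cost of $S_0$ is at most $\frac94\cdot7W|V|$, which is less.

It follows that pins use their own switch, and satellites of an open $s_u$ use $s_u$. Since $\frac94\cdot1.01<2.45$, the only satellites that can use switch $e$ belong to holes at the endpoints of $e$.

*No switch has two open centres.* Suppose switch $e$ does. Then there are more than $h$ holes. Open one, choosing an endpoint of $e$ if possible. Its satellites save at least $6W\cdot0.98=5.88W$.

At most one endpoint of $e$ is still a hole. One of $a_e,b_e$ is used by at most $3W$ of that hole's $6W$ satellites. Close this centre, or either centre if no such hole remains. The affected satellites lose at most
$$3W\big(\tfrac94\cdot1.01-0.99\big)<3.85W.$$
The pins lose at most $\frac94W\pi_e<0.03W$, and the observers lose less than $0.09W$. The swap is therefore an improvement.

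*Every thrown switch has a hole at an endpoint.* Otherwise no satellite uses $b_e$. Replacing it by $a_e$ saves the pins at least $W\pi_e\ge WD^2$, which is more than the observers can lose. ∎

**Proof of Theorem 3.** Consider a solution with exactly one open centre per switch, and hence exactly $h$ holes. Let $x_e$ indicate that switch $e$ is thrown, and let $y_u$ indicate that $u$ is a hole. By Lemma 13, a satellite $p$ of $u$ for $e=uv$ pays $\|p-s_u\|^2+(1-3\eta)y_u$, plus
$$-\pi_ex_ey_u\ \text{ if }\sigma=-1,\qquad 0\ \text{ if }\sigma=0,\qquad\pi_ex_ey_uy_v\ \text{ if }\sigma=+1.$$
The pins of $e$ pay $W\pi_ex_e$ in total. Up to a constant, the non-observers thus pay
$$6Wh(1-3\eta)+W\sum_{e=uv}\pi_e\,x_e(1-y_u)(1-y_v).$$
The sum vanishes on valid solutions. By Lemma 12, a valid solution costs $\operatorname{cost}(S_0)-\gamma$ if all its switches are thrown, and $\operatorname{cost}(S_0)$ otherwise.

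A valid solution with all switches thrown exists exactly when $G$ has a vertex cover of size $h$. If there is no such cover, Lemma 14 shows that $S_0$ is optimal and the instance is $\frac32$-stable.

If there is a cover, every optimum throws all switches and beats $S_0$ by $\gamma<2^{-n}$. Stretch all distances to the centres $b_e$ by $1+2^{-n}$. This leaves the cost of $S_0$ unchanged. Since $W\pi_e\ge1$, it raises the cost of every former optimum by more than $\gamma$. So the instance is not $(1+2^{-n})$-stable. Composing with a reduction from 3-SAT to the problem of Lemma 11 completes the proof. ∎

## 6 Conclusion

Allowing several optima costs nothing when the task is to find one in a doubling metric. For every $\alpha\in(1,3)$, however, it rules out short certificates of optimality unless $\mathsf{NP}=\mathsf{coNP}$. We have not shown that $3$ is the true threshold, and our Euclidean result covers only $k$-Means.

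**Open Problem:** With ties allowed, is there a robust polynomial-time algorithm in doubling metrics for every $\alpha>3$? Is there one in the Euclidean plane for every constant $\alpha>1$?

## Appendix A. Omitted Proofs of Section 3

### Proof of Lemma 7

Suppose that $O\ne S$ and $\sum_j\psi_j\le0$, where $\psi_j=\phi_j^{1+\varepsilon}(O)$. Abbreviate $c_j=c_j(S)$, $c_j^*=c_j(O)$ and $\phi_j=\phi_j^{1+\tau}$. Define
$$J=\{j:c_j(O\setminus S)\le(1+\tau/2)c_j\},\qquad Y=J\cup\overline X,\qquad A=\sum_{j\in J}c_j.$$
Every point satisfies $\psi_j\ge c_j^*-(1+\varepsilon)c_j$, and $\psi_j\ge0$ outside $J$.

For $j\in\overline X\setminus J$ we have $c_j^*>(1+\tau/2)c_j$, which gives $\psi_j\ge\tau c_j^*/4$. For $j\in J$ we have $\psi_j\ge-2c_j$ and $c_j^*\le1.5c_j$. Since $\sum_j\psi_j\le0$, it follows that
$$\sum_{j\in Y}(c_j+c_j^*)\le2.5A+16A/\tau\le20A/\tau.\tag{3}$$

Take the partition of Theorem 6 and put $\Delta_j^P=c_j(S\triangle P)-c_j$. The identity perturbation shows that $\phi_j(S\triangle P)\le\Delta_j^P$. We need three further bounds.

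- **For $j\notin\overline X$,** we have $\sum_P\Delta_j^P\le c_j^*-c_j$. If the nearest centre of $j$ in $S$ lies in $O$, no swap hurts $j$, and one swap achieves the full gain. Otherwise its nearest centre in $O$ is always open, and only one swap can hurt it.
- **For $j\notin Y$,** the same two cases give $\sum_P\phi_j(S\triangle P)\le(c_j^*-(1+\tau)c_j)^+\le\psi_j$.
- **For $j\in J$,** let $P$ contain the centre of $O\setminus S$ nearest to $j$. Then $c_j(S\triangle P)\ge c_j(O\setminus S)-\tau c_j/2$. Hence $\phi_j(S\triangle P)\le\Delta_j^P-\tau c_j/2$.

Combining these bounds with Theorem 6 and (3) gives
$$\sum_P\Phi^{1+\tau}(S\triangle P)\le\sum_j\psi_j+2\varepsilon\sum_{j\in Y}(c_j+c_j^*)-\frac\tau2A\le0.4\,\tau A-0.5\,\tau A\le0.$$
The partition has at least one part, so this contradicts the hypothesis. ∎

## Appendix B. Tools for the Reduction

### Proof of Lemma 11

Vertex Cover is $\mathsf{NP}$-hard on planar graphs of maximum degree $3$ [GJ77], and isolated vertices may be deleted. A subdivision of such a graph can be drawn in polynomial time as a subgraph of a square grid of polynomial size [Val81].

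The square grid arises from the hexagonal grid by contracting all edges of one direction. Undo these contractions, keeping a restored edge only when both of its ends meet edges of the drawing, and discard unused vertices. Since degrees are at most $3$, the result is a subdivision of the original graph inside the hexagonal grid.

Scale this drawing by $10$. Its edges become straight paths of length $10$ in the unit triangular lattice, meeting at angles of $120^\circ$.

For each original edge, modify the middle of one such path. Replace two consecutive edges $p,\ p+e_1,\ p+2e_1$ by the three edges
$$p,\quad p+e_2,\quad p+e_1+e_2,\quad p+2e_1,$$
where the unit vectors $e_1,e_2$ are $60^\circ$ apart. The vertex $p+e_1$ is removed. No vertex forms a unit equilateral triangle with an edge, whether along a straight path, at a junction or at a detour.

Each original edge is now subdivided an even number of times. Subdividing an edge twice increases the minimum vertex cover by exactly one, which completes the reduction. ∎

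## Appendix C. Omitted Proofs of Section 5

### C.1 Proof of Lemma 12

**Ordering the switches.** Align one lattice direction with the first axis. Let $w=(4,40L,0)$ and $\ell(x)=\langle w,x\rangle$. Edge midpoints have first coordinate in $\frac14\mathbb Z$ and second coordinate in $\frac{\sqrt3}4\mathbb Z$, so the values $\ell(q_e)$ differ pairwise by at least $1$. Number the edges $1,\dots,m$ in increasing order of these values.

The horizontal unit normals satisfy $16L\le|\ell(n_e)|\le41L$. Orient them so that $\ell(n_e)<0$. Put
$$\Lambda=200L^2,\qquad\kappa=\min\{\gamma_0/2,\ D/(8\Lambda)\}.$$

**The candidates.** Take each $s_u$ to be a rational point within $D^2$ of $u$. Approximate the points $q_i$ and $q_i+Dn_i$ to within $D^2/4$ by rational points of one horizontal plane. Let $c$ be the centre of the sphere of radius $R$ that touches this plane from above on the vertical axis.

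Project the approximations onto the sphere from its top pole. The images are rational, and no point moves by more than $(2L)^2/(2R)=D^2/5$. Call the images $a_i$ and $b_i^0$. Set
$$b_i=c+(1+\zeta^i)(b_i^0-c),\qquad\zeta=\kappa/(3R^2).$$
This last step moves a point by less than $D^2/4$, so property 1 holds.

Define $g(x)=\|x-c\|^2-R^2$. Then $g(a_i)=0$ and $g(s_u)\ge1$. The numbers $\beta_i=g(b_i)$ are positive, with $\beta_1\le\kappa$ and $\beta_{i+1}\le\kappa\beta_i$.

Write $\ell_i=\ell(a_i)$ and $d_i=\ell_i-\ell(b_i)$. By property 1,
$$\ell_{i+1}-\ell_i\ge\tfrac12,\qquad D\le d_i\le\tfrac14,$$
and the values of $\ell$ on any two candidates differ by at most $\Lambda$.

**The observers.** For $i=m,\dots,1$ define
$$\gamma_m=\beta_m,\qquad\gamma_i=(\ell_{i+1}-\ell_i)\sum_{l>i}t_l\quad(i<m),\qquad t_i=\frac{\beta_i+\gamma_i}{d_i}.\tag{4}$$
This is a triangular linear system, so its solution has polynomial bit length.

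Downward induction gives $0<t_i\le2\beta_i/D$. Indeed, the bound for larger indices implies $\gamma_i\le4\Lambda\kappa\beta_i/D\le\beta_i$. Consequently $t_i\Lambda<1$, and $t_i\Lambda<\beta_l$ for every $l<i$.

Place observer $i$ at $o_i=c-t_iw/2$. It lies within distance $1$ of $c$, so property 2 holds. Up to a term independent of $x$, the squared distance $\|o_i-x\|^2$ equals the *score*
$$g(x)+t_i\ell(x).$$

The centre $a_l$ has score $t_i\ell_l$. The centre $b_i$ has score $t_i\ell_i-\gamma_i$, where $0<\gamma_i\le t_id_i\le t_i/4$. Every other candidate has score greater than $t_i\ell_i$:

- for $b_l$ with $l>i$, because $\ell(b_l)>\ell_i$;
- for $b_l$ with $l<i$, and for every $s_u$, because $g$ exceeds $t_i\Lambda$ there.

So the candidates nearest to $o_i$ are, in order,
$$a_1,\ \dots,\ a_{i-1},\ b_i,\ a_i.$$

Suppose each switch has exactly one open centre. Let $f$ be the first index with $a_f$ open, or $f=m+1$ if there is none. An observer $i<f$ is served by $b_i$, and an observer $i\ge f$ by $a_f$. The total score is
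$$\Sigma(f)=\sum_{i<f}(t_i\ell_i-\gamma_i)+\sum_{i\ge f}t_i\ell_f.$$
For $f<m$, equation (4) gives
$$\Sigma(f+1)-\Sigma(f)=-\gamma_f+(\ell_{f+1}-\ell_f)\sum_{i>f}t_i=0.$$
Also $\Sigma(m+1)-\Sigma(m)=-\beta_m$. Property 3 follows with $\gamma=\beta_m<\gamma_0$. ∎

### C.2 Proof of Lemma 13

Translate $u$ to the origin, and let $p^0=\eta(q_e+v)$. This point has norm $\sqrt3\,\eta$. For any site $y$,
$$\|p^0-y\|^2-\|p^0\|^2=(1-2\eta)\|y\|^2-2\eta+\eta\big(\|y-q_e\|^2+\|y-v\|^2\big).\tag{5}$$
The right side equals $1-3\eta$ for $y\in\{q_e,v\}$. It is at least $1-3\eta+\eta/4$ for every site outside $\{u,v,q_e\}$.

The three required equations are linear in $p$, with rational coefficients. Divide the equation involving $b_e$ by $D$. We have $(b_e-a_e)/D=n_e+O(D)$, $\langle n_e,q_e\rangle=0$ and $\pi_e/D=O(MD)$. So all coefficients and right-hand sides are within $O(MD)$ of those of the system
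$$2\langle p,q_e\rangle=3\eta,\qquad2\langle p,v\rangle=3\eta,\qquad2\langle p,n_e\rangle=0.$$

This system has the solution $p^0$. Its matrix is invertible, and is the same for every edge up to an orthogonal transformation. Hence the actual system has a unique solution $p$, which is rational and satisfies $\|p-p^0\|=O(MD)=O(1/K)$.

Every candidate is within $2D$ of its site. Its distance from $p$ therefore differs by $O(1/K)$ from the distance between its site and $p^0$. For large $K$, the constant gap in (5) survives and $\|p\|\le2\eta$. ∎
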